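# On entropic optimal transport and clustering with known cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn-EM fits a mixture by replacing the posterior probabilities of EM with an entropic optimal transport plan. Its loss is more curved at the truth than the negative log-likelihood, whose curvature is already the Fisher information. We ask whether the plan is a posterior and whether the extra curvature is information. We show that both come from the model in which the cluster sizes are known. For $n$ observations and $K$ clusters, the Sinkhorn responsibilities differ from the exact posterior probabilities of that model by at most $K-1$ in relative entropy and $2K(K-1)$ in $\ell_1$, summed over the whole sample. These bounds hold for all data, all parameters and all positive component densities, and their orders are optimal. It follows that Sinkhorn clustering is minimax up to $2K(K-1)$ misclassified points, and this order is also attained. For Gaussian mixtures, we show that the Hessian of the entropic loss is the Fisher information of the known-size model and that its minimizer is efficient there. The usual mixture maximum likelihood estimator can be worse by an arbitrarily large factor. Under i.i.d. sampling the ranking is reversed.

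## 1 Introduction

Model-based clustering usually proceeds by maximizing a mixture likelihood with the EM algorithm. Each part of this method has a statistical meaning. The E-step computes posterior probabilities of cluster membership, the curvature of the objective is the Fisher information, and the maximizer is efficient.

Mena (2026) studies an alternative in which the negative log-likelihood $\ell$ is replaced by an entropic optimal transport loss $\mathscr L$. The corresponding algorithm, Sinkhorn-EM, forces the responsibilities of each cluster to add up to a prescribed mass. The case made for $\mathscr L$ concerns optimization. In particular, Proposition 1(e) of that paper shows that at the true parameter

$$\nabla^2\mathscr L(\theta^*)=\nabla^2\ell(\theta^*)+B^\top A^{-1}B$$

for a positive definite matrix $A$. This raises a statistical question. Are the Sinkhorn responsibilities posterior probabilities in some model, and is $B^\top A^{-1}B$ the information in some observation?

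The natural candidate is the model in which we know how many points each cluster contains, but not which ones. It arises when group sizes are fixed by design and the labels are lost, or when only aggregate label counts are released (Quadrianto et al., 2009). Its likelihood is a permanent, and the direct recursion for it has on the order of $n^K$ states. We show that entropic optimal transport carries out inference in this model with a total error that does not grow with the sample size.

In Section 2 we compare the Sinkhorn E-step with the exact posterior, prove matching lower bounds, and deduce a guarantee for clustering. In Section 3 we compare the entropic loss with the exact likelihood. In Section 4 we identify the extra curvature and establish efficiency. Section 5 discusses limitations. All proofs are in the appendices.

### 1.1 Related Work

Gonzalez and Mena (2026) give a finite-sample error bound for Sinkhorn-EM on two Gaussians under i.i.d. sampling. Our results concern any number of components and a different sampling model, and they identify the exact asymptotic covariance.

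For $K=2$, our posterior is the rejective sampling design of Hájek (1964). The boundedness of the total error in that case is essentially contained in his expansion of the inclusion probabilities; see also Boistard et al. (2012). Related asymptotic comparisons between permanents or conditioned sums and their maximum entropy approximations appear in Barvinok and Hartigan (2010), McCullagh (2014) and Harchaoui et al. (2024). These results require nondegeneracy, in the form of large variances, moderate entries or a spectral gap. Such conditions deteriorate as clusters separate.

The closest result we know that needs no such condition is due to Anari et al. (2020). They show that Sinkhorn scaling approximates the log-permanent of a matrix with $K$ distinct columns up to $O(K\log(n/K))$, and that this order is tight. Bounds of this type control the posterior probabilities only up to a total $\ell_1$ error of order $\sqrt{nK\log(en/K)}$, as explained in Section 2. We determine the true order, which is $\min\{K^2,\sqrt{nK}\}$.

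The known-size model is a permutation mixture (Han and Niles-Weed, 2024). Its Bayes rule is the permutation-invariant oracle of compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Liang and Han, 2025). That literature compares the oracle with rules that treat each observation separately. Such rules can lose order $\sqrt n$ in classification, whereas we show that the Sinkhorn rule loses a bounded amount.

Our main tool is the Rayleigh inequality for stable polynomials (Brändén, 2007; Wagner, 2011). We also use the sign pattern of the difference of two scalings, a device familiar from Balinski and Demange (1989), and the orthogonality relation behind Csiszár's (1975) theory of $I$-projections. To our knowledge, Proposition 1, which connects these tools, is new.

### 1.2 Preliminaries

Let $K\ge2$, and let $q_{\theta_1},\dots,q_{\theta_K}$ be strictly positive densities on a common sample space. Fix positive integers $m=(m_1,\dots,m_K)$ with sum $n$, and put $\alpha=m/n$. Let $\mathcal Z_m$ be the set of labelings $z\in[K]^n$ that use each label $k$ exactly $m_k$ times. Given labels $Z$, the observations $Y_i\sim q_{\theta_{Z_i}}$ are independent. We consider two designs:

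- In the *i.i.d. design*, the labels are independent with law $\alpha$.
- In the *known-size design*, $Z$ is uniform on $\mathcal Z_m$.

Write $w_{ik}=q_{\theta_k}(Y_i)$. In semi-dual form, the sample entropic loss is

$$\mathscr L_n(\theta)=\max_{\omega}\tilde{\mathscr L}_n(\theta,\omega),\qquad \tilde{\mathscr L}_n(\theta,\omega)=\sum_k\alpha_k\omega_k-\frac1n\sum_i\log\sum_k\alpha_ke^{\omega_k}w_{ik}.\tag{1}$$

The usual negative log-likelihood is $\ell_n(\theta)=\tilde{\mathscr L}_n(\theta,0)$. We normalize $\omega_K=0$. The Hessian in $\omega$ is then negative definite, so the maximizer is unique and smooth in $w$. It defines the *Sinkhorn responsibilities*

$$\Psi_{ik}=\frac{\alpha_ke^{\omega_k}w_{ik}}{\sum_l\alpha_le^{\omega_l}w_{il}}.\tag{2}$$

A *scaling* of $w$ is a matrix obtained by multiplying its rows and columns by positive numbers. Let $\mathcal T_m$ be the set of nonnegative $n\times K$ matrices with unit row sums and column sums $m$. Then $\Psi$ is the only scaling of $w$ in $\mathcal T_m$, and it is the minimizer of $\sum_{i,k}X_{ik}\log(X_{ik}/w_{ik})$ over $X\in\mathcal T_m$ (Sinkhorn, 1967; Csiszár, 1975).

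In the known-size design, the likelihood is

$$p_\theta(Y)=\frac{f_m(w)}{|\mathcal Z_m|},\qquad f_m(w)=\sum_{z\in\mathcal Z_m}\prod_iw_{iz_i}.$$

The *exact responsibilities* are

$$\Gamma_{ik}=\mathbb P_\theta(Z_i=k\mid Y_1,\dots,Y_n)=\frac{\partial\log f_m(w)}{\partial\log w_{ik}}.\tag{3}$$

We write $\Gamma^m$ when the sizes vary. Both $\Psi$ and $\Gamma$ belong to $\mathcal T_m$ and are defined for any positive matrix $w$. Neither changes when $w$ is replaced by a scaling.

## 2 The Sinkhorn E-step as a posterior computation

Our main result requires no assumption on how the data were generated.

**Theorem 1.** *For every positive $n\times K$ matrix $w$ and all sizes $m$,*

*(a)* $\displaystyle\sum_{i=1}^n|\Gamma_{ik}-\Psi_{ik}|\le2(K-1)$ *for each $k$;*

*(b)* $\displaystyle\sum_{i=1}^n\sum_{k=1}^K\Gamma_{ik}\log\frac{\Gamma_{ik}}{\Psi_{ik}}\le K-1$;

*(c)* $\displaystyle\sum_{i=1}^n\sum_{k=1}^K|\Gamma_{ik}-\Psi_{ik}|\le\min\Big\{2K(K-1),\sqrt{2n(K-1)}\Big\}$.

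The left-hand sides are sums over the sample, not averages. By comparison, the responsibilities of EM are typically at distance at least of order $\sqrt n$ from $\Gamma$ even at the true parameter, because their column sums fluctuate on that scale.

The theorem also has a purely probabilistic reading. Draw independent labels with laws given by the rows of $\Psi$, and condition on the counts being equal to their expectations. The conditional marginals are $\Gamma$, so this conditioning moves a bounded amount of marginal probability.

The conditioning event has probability $f_m(\Psi)$. By the van der Waerden inequality (Egorychev, 1981; Falikman, 1981), the relative entropy between the two joint laws is therefore $-\log f_m(\Psi)=O(K\log(en/K))$. Superadditivity and Pinsker's inequality then give the weaker bound mentioned in Section 1.1. The logarithm cannot be removed for the joint laws, as the case of identical rows shows.

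The proof of Theorem 1 uses a different idea. Although $\Gamma$ is generally not a scaling of $w$, we obtain a scaling by taking each column from a slightly different posterior. Let $e_1,\dots,e_K$ denote the coordinate vectors.

**Proposition 1.** *Define $U_{ik}=\Gamma^{\,m-e_K+e_k}_{ik}$. Then $U$ is a scaling of $w$, its column sums are $(m_1+1,\dots,m_{K-1}+1,m_K)$, and $U_{ik}\ge\Gamma_{ik}$ for all $i,k$.*

Since there are only $K-1$ constraints, one might expect the total error to be of order $K$. The next result shows otherwise.

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $K\ge2$ and $n\ge2K$, there are sizes $m$, unit-variance Gaussian components and data in $\mathbb R^K$ for which the sum in Theorem 1(a) is at least $cK$ for some $k$, the sum in (b) is at least $cK$, and the sum in (c) is at least $c\min\{K^2,\sqrt{nK}\}$.*

In the construction, order $K$ small clusters each make an error of constant size in the same direction. The size constraints then carry the accumulated error through a chain of large clusters.

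### 2.1 Clustering error

Suppose the components are known. For a clustering rule $\hat z$, let $\operatorname{err}(\hat z)=\mathbb E\,\#\{i:\hat z_i(Y)\ne Z_i\}$ in the known-size design, and let $\operatorname{err}^*$ be the minimum over all rules. The Sinkhorn rule is $\hat z^\Psi_i=\arg\max_k\Psi_{ik}$, with ties broken by the smallest index.

**Theorem 3.** *For all components and all sizes,*

$$\operatorname{err}(\hat z^\Psi)\le\operatorname{err}^*+2K(K-1).$$

*Conversely, for every sufficiently large $K$ there are sizes and positive components on a finite sample space such that $\operatorname{err}(\hat z^\Psi)\ge\operatorname{err}^*+cK^2$, where $c>0$ is universal.*

The Sinkhorn rule is permutation equivariant, so it has the same risk at every labeling in $\mathcal Z_m$. It is therefore minimax over $\mathcal Z_m$ up to $2K(K-1)$ points. The converse shows that the quadratic order also occurs for data drawn from the model.

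The rule based on the EM responsibilities admits no bound independent of $n$. Take $m=(n/2,n/2)$, and let each observation reveal its label with probability $1/2$ and be blank otherwise. Any rule that treats observations separately makes at least $n/4$ errors on average. The sizes, however, reveal the numbers $N_1,N_2$ of blanks in the two clusters. Assigning all blanks to the cluster that has more of them saves $\mathbb E|N_1-N_2|/2\asymp\sqrt n$ errors. The gap persists if a sufficiently small amount of noise is added to make the densities positive.

## 3 The entropic loss as a likelihood

The responsibilities are the derivatives of the two objectives with respect to $\log w$. Theorem 1 therefore controls every likelihood ratio. Write $\operatorname{osc}_ih_i=\max_ih_i-\min_ih_i$.

**Theorem 4.** *For all data and all $\theta,\theta'$,*

$$\left|\log\frac{p_\theta(Y)}{p_{\theta'}(Y)}+n\big(\mathscr L_n(\theta)-\mathscr L_n(\theta')\big)\right|\le(K-1)\sum_{k=1}^K\operatorname{osc}_i\log\frac{q_{\theta_k}(Y_i)}{q_{\theta'_k}(Y_i)}.\tag{4}$$

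A bound of order $K\log n$ on the log-permanent does not resolve likelihood ratios of constant order, on which tests and confidence sets depend. The bound (4) does, because it vanishes as $\theta'$ approaches $\theta$.

### 3.1 Gaussian mixtures

Let $q_{\theta_k}=\mathcal N(\theta_k,\sigma^2I_d)$ with $\sigma$ known, and let $D_n$ be the diameter of the data. Sinkhorn-EM updates the $k$-th center to $m_k^{-1}\sum_i\Psi_{ik}Y_i$. The exact EM algorithm for $p_\theta$ updates it to $m_k^{-1}\sum_i\Gamma_{ik}Y_i$.

**Corollary 1.** *In this model the following hold for all data.*

*(a) The left-hand side of (4) is at most $(K-1)D_n\sigma^{-2}\sum_k\|\theta_k-\theta'_k\|$.*

*(b) From any $\theta$, the two updates of the $k$-th center differ by at most $(K-1)D_n/m_k$.*

*(c) Let $\hat\theta$ be a stationary point of $\mathscr L_n$. Suppose that $\mathscr L_n$ is $\lambda$-strongly convex on a closed ball around $\hat\theta$ of radius larger than $\rho_n=K^{3/2}D_n/(\lambda\sigma^2n)$. Then $p_\theta(Y)$ has a local maximum in that ball, and all its stationary points there are within $\rho_n$ of $\hat\theta$.*

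For data from a fixed mixture, $D_n=O_P(\sqrt{\log n})$. The two log-likelihood ratios in (4) then agree up to $o_P(1)$ on every neighborhood of radius $o(1/\sqrt{\log n})$. This includes neighborhoods of singular points, where centers coincide.

## 4 On efficiency

We keep the Gaussian model, fix rational weights $\alpha$, and let $n\to\infty$ through values for which $n\alpha$ is integral. To allow linear constraints on the centers, let $\Theta$ be a compact subset of an affine subspace of $\mathbb R^{dK}$. Derivatives are taken within that subspace. We assume that $\theta^*$ is in the interior of $\Theta$ relative to the subspace, that its centers are distinct, and that no other point of $\Theta$ gives the same mixture.

Let $s(y)$ be the score of the mixture density at $\theta^*$. Let $\psi(y)$ be the vector of the first $K-1$ EM responsibilities at $\theta^*$, and let $\bar\alpha=(\alpha_k)_{k<K}$. With expectations taken under the true mixture, define

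$$\mathcal I=\mathbb E\,ss^\top,\qquad A=\mathbb E\big(\operatorname{diag}\psi-\psi\psi^\top\big),\qquad B=\mathbb E\,\nabla_\theta\psi,\qquad S=\operatorname{diag}\bar\alpha-\bar\alpha\bar\alpha^\top.$$

The Hessian of the population entropic loss at $\theta^*$ is $H=\mathcal I+B^\top A^{-1}B$. Let $\hat\theta_{\mathscr L}$ and $\hat\theta_\ell$ minimize $\mathscr L_n$ and $\ell_n$ over $\Theta$.

**Theorem 5.** *Under these assumptions:*

*(a) The known-size design is locally asymptotically normal with Fisher information $H$. That is, there are statistics $\Delta_n\Rightarrow\mathcal N(0,H)$ such that, for each $h$,*

$$\log\frac{p_{\theta^*+h/\sqrt n}(Y)}{p_{\theta^*}(Y)}=h^\top\Delta_n-\tfrac12h^\top Hh+o_P(1).$$

*Moreover, $\sqrt n(\hat\theta_{\mathscr L}-\theta^*)=H^{-1}\Delta_n+o_P(1)$.*

*(b) For both estimators and both designs, $\sqrt n(\hat\theta-\theta^*)$ converges to a centered normal law with the following covariance.*

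| Design | $\hat\theta_{\mathscr L}$ | $\hat\theta_\ell$ |
|---|---|---|
| Known sizes | $V_1=H^{-1}$ | $V_2=\mathcal I^{-1}-\mathcal I^{-1}B^\top S^{-1}B\,\mathcal I^{-1}$ |
| i.i.d. | $V_4=H^{-1}+H^{-1}B^\top A^{-1}SA^{-1}BH^{-1}$ | $V_3=\mathcal I^{-1}$ |

*(c) We have $V_1\preceq V_2\preceq V_3\preceq V_4$, and each consecutive difference has the same rank as $B$.*

Part (a) answers the question about curvature: $B^\top A^{-1}B$ is the information, per observation, gained by knowing the cluster sizes. By the convolution theorem (van der Vaart and Wellner, 1996, Section 3.11), the limit law of any regular estimator in this design is $\mathcal N(0,H^{-1})$ convolved with another law. Thus $\hat\theta_{\mathscr L}$ is efficient.

Part (c) shows that the same constraint has a cost under i.i.d. sampling. There the realized sizes differ from $n\alpha$, and the entropic loss imposes sizes that are slightly wrong. Both the gain and the cost can be arbitrarily large, even when the task is only to locate a known template of centers.

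**Proposition 2.** *Let $d=\sigma=1$, $\alpha_k=1/K$ and $\theta_k=t+kT/K$, where $t\in[-1,1]$ is unknown and $t^*=0$. Then $V_1=1$. There is a universal $c>0$ such that, for all large $T$ and all $K\ge K_0(T)$,*

$$V_2/V_1\ge cT\qquad\text{and}\qquad V_4/V_3\ge cT.$$

## 5 Discussion and future directions

Our results distinguish two uses of the entropic loss. When the cluster sizes are known, it should replace the mixture likelihood on statistical grounds, whatever its benefits for optimization. When only the population weights are known, it loses efficiency unless $B=0$. In that case it is sensible to use Sinkhorn-EM to find a good basin and then finish with EM. Since Theorem 1 concerns an arbitrary positive matrix, it also applies when Sinkhorn scaling is used to adjust the output of a classifier to known label counts.

Two limitations remain. First, Theorem 5 is asymptotic and restricted to Gaussian location mixtures with fixed $K$. Theorem 4 has neither restriction, so an efficiency theory for growing $K$ can start from $\mathscr L_n$ and avoid permanents. Second, our lower bounds use clusters whose overlaps form long cycles. We do not know whether the total error in Theorem 1 is $O(K)$ for Gaussian mixtures on the line.

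## Appendix A. Proofs of results in Section 2

### A.1 An auxiliary inequality

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Differentiating a stable polynomial, or setting a variable to a real number, gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4). The next lemma is a form of the standard Rayleigh inequality, and we include its proof for completeness.

**Lemma A.1.** *Let $G(x)=\sum_vg_vx^v$ be a product of linear forms in $x_1,\dots,x_K$ with positive coefficients. Put $g_v=0$ for every $v\in\mathbb Z^K$ that is not an exponent of $G$. Then, for all $v$ and all $j,k,l$,*

$$g_v\,g_{v+e_j+e_l-2e_k}\le g_{v+e_j-e_k}\,g_{v+e_l-e_k}.$$

*Proof.* The claim is trivial if $g_v=0$ or $k\in\{j,l\}$, so assume otherwise. The polynomial $G$ is stable. Set $x_k=1$, apply $\prod_{a\ne k}\partial_a^{v_a}$, and set all remaining variables other than $x_j,x_l$ to zero. The resulting real polynomial $h$ has $h(0)=Cg_v>0$, where $C=\prod_{a\ne k}v_a!$. Hence it is stable.

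Let $\rho=\partial_jh/h$. Factoring $h$ in the variable $x_j$ shows that $\operatorname{Im}\rho\le0$ when the variables lie in the upper half-plane. By continuity, $\operatorname{Im}\rho(\mathrm it\,e_l)\le0$ for small $t>0$. Since $\rho$ is real analytic near zero, $\partial_l\rho(0)\le0$. This says that

$$h(0)\,\partial_j\partial_lh(0)\le\partial_jh(0)\,\partial_lh(0).$$

By homogeneity of $G$, we have $\partial_jh(0)=C(v_j+1)g_{v+e_j-e_k}$, and similarly for $l$. Also,

$$\partial_j\partial_lh(0)=C(v_j+1)(v_l+1+\mathbf 1_{j=l})\,g_{v+e_j+e_l-2e_k}.$$

Substitution proves the lemma. ∎

### A.2 Proof of Proposition 1

Write $f_v=f_v(w)$, which is the coefficient of $x^v$ in $\prod_i\sum_kw_{ik}x_k$. Let $g^{(i)}_v$ be the corresponding coefficient when the $i$-th factor is omitted. For every nonnegative integer vector $v$ with sum $n$,

$$f_v=\sum_jw_{ij}\,g^{(i)}_{v-e_j}>0,\qquad\Gamma^v_{ik}=\frac{w_{ik}\,g^{(i)}_{v-e_k}}{f_v}.\tag{5}$$

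Taking $v=m-e_K+e_k$ gives

$$U_{ik}=g^{(i)}_{m-e_K}\cdot w_{ik}\cdot\frac1{f_{m-e_K+e_k}}.$$

The first factor is positive and depends only on $i$, and the last depends only on $k$. Hence $U$ is a scaling of $w$. Its $k$-th column sum is the $k$-th coordinate of $m-e_K+e_k$, as claimed.

Now fix $i$ and $k$. Lemma A.1 with $l=K$ and $v=m-e_K+e_k-e_j$ gives

$$g^{(i)}_{m-e_K+e_k-e_j}\;g^{(i)}_{m-e_k}\le g^{(i)}_{m-e_K}\;g^{(i)}_{m-e_j}.$$

Multiply by $w_{ij}$ and sum over $j$. By (5), we obtain $f_{m-e_K+e_k}\,g^{(i)}_{m-e_k}\le g^{(i)}_{m-e_K}\,f_m$, which is equivalent to $\Gamma_{ik}\le U_{ik}$. ∎

### A.3 Proof of Theorem 1

Both $U$ and $\Psi$ are scalings of $w$, so $U_{ik}=\Psi_{ik}e^{b_k-a_i}$ for some real numbers $a_i,b_k$. Put $E=U-\Psi$. By Proposition 1, the column sums of $E$ are $(1,\dots,1,0)$. Its row sums are nonnegative because $U\ge\Gamma$.

(a) Fix $k$, and define

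$$\mathcal R=\{i:a_i<b_k\},\qquad\mathcal C=\{l:b_l\ge b_k\}.$$

Then $E$ is positive on $\mathcal R\times\mathcal C$ and negative on $\mathcal R^c\times\mathcal C^c$. The positive entries of column $k$ are exactly those in the rows $\mathcal R$, and $k\in\mathcal C$. Writing $E(\cdot)$ for the sum over a block, we get

$$\sum_i(E_{ik})_+\le E(\mathcal R\times\mathcal C)-E(\mathcal R^c\times\mathcal C^c)=E([n]\times\mathcal C)-E(\mathcal R^c\times[K])\le K-1.$$

The $k$-th columns of $\Gamma$ and $\Psi$ have the same sum, and $\Gamma\le U$. Therefore

$$\sum_i|\Gamma_{ik}-\Psi_{ik}|=2\sum_i(\Gamma_{ik}-\Psi_{ik})_+\le2\sum_i(E_{ik})_+\le2(K-1).$$

(b) Since $\Gamma$ and $\Psi$ have the same row and column sums, they give the same weighted sum to $b_k-a_i=\log(U_{ik}/\Psi_{ik})$. Using $\Gamma\le U$ and $\log x\le x-1$,

$$\sum_{i,k}\Gamma_{ik}\log\frac{\Gamma_{ik}}{\Psi_{ik}}\le\sum_{i,k}\Gamma_{ik}\log\frac{U_{ik}}{\Psi_{ik}}=\sum_{i,k}\Psi_{ik}\log\frac{U_{ik}}{\Psi_{ik}}\le\sum_{i,k}E_{ik}=K-1.$$

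(c) The first bound follows by summing (a) over $k$. The second follows from (b), Pinsker's inequality in each row, and the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Theorem 2

*Reduction.* It suffices to construct $\Psi\in\mathcal T_m$, possibly with zero entries, such that $f_m(\Psi)>0$ and the conditional marginals $\Gamma$ satisfy the lower bounds. Indeed, the matrix $\Psi^\varepsilon_{ik}=(1-\varepsilon)\Psi_{ik}+\varepsilon\alpha_k$ is positive and belongs to $\mathcal T_m$, and its conditional marginals tend to $\Gamma$ as $\varepsilon\to0$. The three sums in Theorem 1 are lower semicontinuous. Finally, for unit-variance Gaussians with $\theta_k=e_k$ and data $Y_i=(\log\Psi^\varepsilon_{ik})_{k\le K}$, the matrix $w$ is a scaling of $\Psi^\varepsilon$.

We may also add rows with deterministic labels, in new or existing columns, and increase the sizes accordingly. This does not change the conditional law of the other rows. An example with $n_0$ rows and $K_0\le K$ columns can thus be padded to size $n\times K$ whenever $n_0-K_0\le n-K$.

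If $K<34$, use the two rows $(1/3,2/3)$ and $(2/3,1/3)$. Their conditional marginals are $(1/5,4/5)$ and $(4/5,1/5)$, which suffices for small $c$. From now on assume $K\ge34$.

*Construction.* Put

$$u=\lfloor K/34\rfloor,\qquad L=\min\{u,\lfloor\sqrt{n/K}\rfloor\},\qquad r=7Lu.$$

There are $L+1$ chain columns, numbered $0,\dots,L$, and $3u$ small columns. The rows are as follows.

- For each $t=1,\dots,L$, there are $2r$ rows that choose $t-1$ or $t$ with equal probability. We call them the $t$-th link.
- For each small column $g$, one row chooses $g$ with probability $1/3$ and $0$ otherwise. A second row chooses $g$ with probability $2/3$ and $L$ otherwise.

The column sums are $1$ for small columns, $r+2u$ for column $0$, $r+u$ for column $L$, and $2r$ for the other chain columns. We have $K_0\le5u\le K$ and $n_0-K_0\le17L^2u\le n/2\le n-K$, so padding is possible.

*The conditional law.* Given the counts, each small column receives exactly one of its two rows. Let $X$ be the number of small columns that receive their first row. The chain constraints force exactly $r+u-X$ rows of the $t$-th link to choose $t$, for every $t$. Hence the conditional law of $X$ is

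$$P(x)\propto\binom{3u}{x}4^{-x}\binom{2r}{r+u-x}^{L},\qquad0\le x\le3u.$$

The ratio of consecutive binomial coefficients in the last factor satisfies

$$\frac{r+u-x}{r-u+x+1}\le\frac{r+u}{r-u}\le1+\frac1{3L}.$$

Since $e^{1/3}<3/2$, it follows that $(x+1)P(x+1)\le\frac38(3u-x)P(x)$. Summing over $x$ gives $\mathbb EX\le\frac38(3u-\mathbb EX)$, that is, $\mathbb EX\le9u/11$.

The $t$-th link sends mass $r$ to column $t$ under $\Psi$, and mass at least $r+2u/11$ under $\Gamma$. Each of the columns $1,\dots,L$ therefore has error at least $2u/11$. This proves the lower bounds for (a) and (c).

By symmetry, the first row of each small column chooses that column with conditional probability $\mathbb EX/(3u)\le3/11$, compared with $1/3$ under $\Psi$. Pinsker's inequality in these $3u$ rows proves the lower bound for (b). ∎

### A.5 Proof of Theorem 3

*Upper bound.* The optimal rule is $z^*_i=\arg\max_k\Gamma_{ik}$. Write $\hat z=\hat z^\Psi$. Since $\Psi_{i\hat z_i}\ge\Psi_{iz_i^*}$, the excess conditional probability of an error at $i$ is

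$$\Gamma_{iz_i^*}-\Gamma_{i\hat z_i}\le\sum_k|\Gamma_{ik}-\Psi_{ik}|.$$

Sum over $i$, apply Theorem 1(c), and take expectations.

*The model for the lower bound.* Let $K=2u+1$ with $u\to\infty$. For even $K$, add one cluster of size one with a symbol of its own. Put $r=400u^2$ and $\lambda=1/100$. The sample space consists of symbols $a_1,\dots,a_u$, $b_1,\dots,b_u$ and $c_0,\dots,c_{u+1}$. There are chain clusters $0,\dots,u$ of size $2r$, and $u$ small clusters of size one.

- Small cluster $g$ emits $a_g$ with probability $1/5$ and $b_g$ otherwise.
- Chain cluster $t$, for $0<t<u$, emits $c_t$ or $c_{t+1}$ with equal probability.
- Chain cluster $0$ emits $c_1$ with probability $1/2$, each $a_g$ with probability $\lambda/(2r)$, and $c_0$ otherwise.
- Chain cluster $u$ emits $c_u$ with probability $1/2$, each $b_g$ with probability $\lambda/(2r)$, and $c_{u+1}$ otherwise.

These densities have zeros, which we remove at the end. Until then, define $\Psi$ as the minimizer of the relative entropy to $w$ over $\mathcal T_m$. The minimum is finite because the true labeling is feasible. By strict convexity, observations with the same symbol receive the same row of $\Psi$.

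Let $X_g$ indicate that small cluster $g$ emitted $a_g$, and put $X=\sum_gX_g$. Let $x_g$ be the mass that $\Psi$ sends from the symbols $a_g$ to that cluster, and put $\delta=\sum_g(x_g-X_g)$. Thus $|\delta|\le u$.

For $1\le t\le u$, let $N_t^-$ and $N_t^+$ count the symbols $c_t$ emitted by chain clusters $t-1$ and $t$, and put $d_t=N_t^+-N_t^-$. Applying the size constraints successively along the chain shows that $\Psi$ divides the symbols $c_t$ as follows:

$$N_t^-+\delta\ \text{ to cluster }t-1,\qquad N_t^+-\delta\ \text{ to cluster }t.\tag{6}$$

*The bias $\delta$ is of order $u$.* Each $d_t$ is centered with variance $r$, and $d_t,d_{t'}$ are independent when $|t-t'|>1$. By Chebyshev's inequality, with probability tending to one, all the $N_t^\pm$ are at least $r/2+u$ and $\sum_t|d_t|\le2u\sqrt r$. On this event,

$$\tau:=\sum_t\log\frac{N_t^-+\delta}{N_t^+-\delta}\le\frac2r\sum_t(2u+|d_t|)\le0.21.$$

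Suppose that $a_g$ and $b_g$ each occur exactly once. Vary $x_g$ and adjust the chain according to (6). The first-order condition is

$$2\log\frac{x_g}{1-x_g}+\log4+\tau=0,$$

so $x_g\ge0.3$. If either symbol is absent, then $x_g=X_g$. In every case, on the event above,

$$x_g-X_g\ge\xi_g:=(0.3-X_g)\mathbf 1\{\#a_g=\#b_g=1\}-\mathbf 1\{\#a_g+\#b_g\ge3\}.$$

The numbers of symbols $a_g,b_g$ emitted by the chain are independent of the small clusters. For any two values of $g$, these four numbers converge jointly to independent Poisson variables with mean $\lambda$. Hence the bounded, exchangeable variables $\xi_g$ are asymptotically uncorrelated, and

$$\lim\mathbb E\,\xi_g\ge0.1\lambda e^{-2\lambda}-2\lambda^2>\beta:=7\cdot10^{-4}.$$

By Chebyshev's inequality, $\delta\ge\beta u$ with probability tending to one.

*Comparison of two rules.* The Sinkhorn rule gives one label to all the symbols $c_t$, so it makes at least $\min(N_t^-,N_t^+)$ errors on them. By (6), it makes $d_t$ further errors when $0<d_t<2\delta$. Since $d_t/u\Rightarrow\mathcal N(0,400)$, the expected number of further errors, summed over $t$, is at least

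$$u\,\mathbb E\big[d_1\mathbf 1\{0<d_1<2\beta u\}\big]-2\beta u^2\,\mathbb P(\delta<\beta u)\ge c'u^2$$

for a universal $c'>0$ and all large $u$.

We now construct a better rule. The quantity $N_1^--X=2r-\#c_0-\sum_g\#a_g$ is a function of the data. Using $N_t^-+N_t^+=\#c_t$ and $N_t^++N_{t+1}^-=2r$, we see that every $d_t+2X$ is a function of the data too. Assign the symbols $c_t$ to cluster $t$ if $d_t+2X-2u/5>0$, and to cluster $t-1$ otherwise. On all other symbols, copy the Sinkhorn rule.

For each $t$, this rule makes at most $\min(N_t^-,N_t^+)+2|X-u/5|$ errors. Since $\mathbb E|X-u/5|\le\sqrt u$, it improves on the Sinkhorn rule by at least $c'u^2-2u^{3/2}$.

*Positivity.* Fix $u$, and mix each component with the uniform distribution, with weight $\varepsilon$. As $\varepsilon\to0$, the joint law of labels and data converges in total variation. For each of the finitely many data sets possible at $\varepsilon=0$, the Sinkhorn matrix converges to the matrix $\Psi$ above. Indeed, lower semicontinuity of relative entropy shows that every limit point is a minimizer at $\varepsilon=0$.

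Our comparison used only that equal symbols receive equal labels and that the largest responsibility is unique when $0<d_t<2\delta$. It therefore persists for small $\varepsilon$. ∎

## Appendix B. Proofs of results in Section 3

### B.1 Proof of Theorem 4

Regard $R=\log f_m(w)+n\mathscr L_n$ as a smooth function of the matrix $\log w$. By (3) and the envelope theorem applied to (1),

$$\frac{\partial R}{\partial\log w_{ik}}=\Gamma_{ik}-\Psi_{ik}.$$

Each column of $\Gamma-\Psi$ sums to zero. Theorem 1(a) thus gives, for any real numbers $h_i$,

$$\Big|\sum_i(\Gamma_{ik}-\Psi_{ik})h_i\Big|\le(K-1)\operatorname{osc}_ih_i.\tag{7}$$

Integrate the derivative of $R$ along the segment from $\log w(\theta')$ to $\log w(\theta)$, and apply (7) in each column. The segment need not stay within the model, since Theorem 1 holds for every positive matrix. ∎

### B.2 Proof of Corollary 1

The function $\log(q_{\theta_k}/q_{\theta_k'})$ is affine with gradient $(\theta_k-\theta'_k)/\sigma^2$, which gives (a).

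Applying (7) to $h_i=\langle v,Y_i\rangle$ for all unit vectors $v$ gives

$$\Big\|\sum_i(\Gamma_{ik}-\Psi_{ik})Y_i\Big\|\le(K-1)D_n.$$

This proves (b). It also shows that the gradients of $\mathscr L_n$ and $-n^{-1}\log p_\theta$ differ everywhere by at most $K^{3/2}D_n/(\sigma^2n)=\lambda\rho_n$.

At a point of the ball at distance $\rho$ from $\hat\theta$, the outward derivative of $\mathscr L_n$ is at least $\lambda\rho$. The outward derivative of $-n^{-1}\log p_\theta$ is therefore positive when $\rho>\rho_n$. So this function has no stationary point at such distances, and its minimum over the ball is interior. This proves (c). ∎

## Appendix C. Proofs of results in Section 4

### C.1 Proof of Theorem 5

*Central limit theorem.* Define

$$\zeta_n=\frac1{\sqrt n}\sum_is(Y_i),\qquad\eta_n=\frac1{\sqrt n}\sum_i(\psi(Y_i)-\bar\alpha),\qquad\Delta_n=\zeta_n-B^\top A^{-1}\eta_n.$$

Under the mixture with parameter $\theta$, the EM responsibilities at $\theta$ have mean $\alpha$. Differentiating this identity gives $\mathbb E\,\psi s^\top=-B$. In the i.i.d. design, $(\zeta_n,\eta_n)$ therefore converges to a centered Gaussian vector $(\zeta,\eta)$ with covariance

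$$\begin{pmatrix}\mathcal I&-B^\top\\-B&S-A\end{pmatrix}.\tag{8}$$

In the known-size design, these sums split into $K$ independent i.i.d. sums. The limiting covariance is (8) minus the covariance of the conditional mean of $(s,\psi)$ given the label.

Let $\chi$ be the vector of indicators of the first $K-1$ labels. Every function of the label is affine in $\chi$. Also, $\operatorname{Var}\chi=S$ and $\mathbb E(\chi\mid Y)=\psi$. The matrix to subtract is thus $C^\top S^{-1}C$, where $C=\operatorname{Cov}(\chi,(s,\psi))=(-B,\ S-A)$. This leaves

$$\begin{pmatrix}\mathcal I-B^\top S^{-1}B&-B^\top S^{-1}A\\-AS^{-1}B&A-AS^{-1}A\end{pmatrix}.\tag{9}$$

Gaussian densities with distinct centers, together with their first partial derivatives, are linearly independent. Hence no nontrivial linear combination of the coordinates of $(s,\psi)$ is constant, and both (8) and (9) are positive definite. The matrix $A$ is positive definite because all $K$ responsibilities are positive.

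For $\Delta=\zeta-B^\top A^{-1}\eta$, direct multiplication gives

$$\begin{aligned}\text{known sizes:}&\quad\operatorname{Var}\Delta=H,&&\operatorname{Cov}(\Delta,\zeta)=\mathcal I;\\ \text{i.i.d.:}&\quad\operatorname{Var}\Delta=H+B^\top A^{-1}SA^{-1}B,&&\operatorname{Cov}(\Delta,\zeta)=H.\end{aligned}\tag{10}$$

*Expansion of the loss.* The following argument applies to both designs. On compact sets of $(\theta,\omega)$, the summands in (1) and their derivatives up to order three are bounded by a polynomial in $\|Y_i\|$. So $\tilde{\mathscr L}_n$ and its first two derivatives converge in probability to their population versions, uniformly on compact sets. At $(\theta^*,0)$, the gradient is $-(\zeta_n,\eta_n)/\sqrt n$ and the limiting Hessian is

$$\begin{pmatrix}\mathcal I&-B^\top\\-B&-A\end{pmatrix}.\tag{11}$$

The population function at $\theta^*$ is strictly concave in $\omega$, with its maximum at zero. By concavity of $\tilde{\mathscr L}_n$ in $\omega$, the maximizer $\omega_n(\theta_n)$ tends to zero in probability whenever $\theta_n\to\theta^*$ in probability.

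For $\theta_n=\theta^*+h/\sqrt n$, the first-order condition in $\omega$ now gives

$$\sqrt n\,\omega_n(\theta_n)=-A^{-1}(\eta_n+Bh)+o_P(1).$$

Substituting this into the second-order Taylor expansion yields

$$n\big(\mathscr L_n(\theta_n)-\ell_n(\theta^*)\big)=-h^\top\zeta_n+\tfrac12h^\top\mathcal Ih+\tfrac12(\eta_n+Bh)^\top A^{-1}(\eta_n+Bh)+o_P(1).\tag{12}$$

Subtracting the case $h=0$, we obtain

$$n\big(\mathscr L_n(\theta^*)-\mathscr L_n(\theta_n)\big)=h^\top\Delta_n-\tfrac12h^\top Hh+o_P(1).$$

By Corollary 1(a), the left-hand side differs from $\log(p_{\theta_n}/p_{\theta^*})$ by $O_P(\sqrt{\log n/n})$. Together with (10), this proves local asymptotic normality.

*The estimators.* By (1) and (12),

$$\ell_n(\hat\theta_{\mathscr L})\le\mathscr L_n(\hat\theta_{\mathscr L})\le\mathscr L_n(\theta^*)=\ell_n(\theta^*)+O_P(1/n).$$

The function $\ell_n$ converges uniformly on $\Theta$ to a continuous function with unique minimizer $\theta^*$. Both estimators are therefore consistent.

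With probability tending to one, the gradient of $\tilde{\mathscr L}_n$ vanishes at $(\hat\theta_{\mathscr L},\omega_n(\hat\theta_{\mathscr L}))$, and this point converges to $(\theta^*,0)$. The matrix (11) is invertible, since $A$ and the Schur complement $H$ are. Linearizing the gradient and eliminating $\omega$ gives

$$\sqrt n(\hat\theta_{\mathscr L}-\theta^*)=H^{-1}\Delta_n+o_P(1).$$

The same argument with $\omega=0$ gives $\sqrt n(\hat\theta_\ell-\theta^*)=\mathcal I^{-1}\zeta_n+o_P(1)$. Parts (a) and (b) now follow from (8)–(10).

*The ordering.* Put

$$\Xi=\mathcal I^{-1}\zeta-H^{-1}\Delta=H^{-1}B^\top A^{-1}(\eta+B\mathcal I^{-1}\zeta).$$

By (10), the covariance of $\Xi$ is $V_2-V_1$ in the known-size design and $V_4-V_3$ in the i.i.d. design. In both designs, $\eta+B\mathcal I^{-1}\zeta$ has positive definite covariance. These two differences are therefore positive semidefinite with the rank of $B$. The same holds for $V_3-V_2=\mathcal I^{-1}B^\top S^{-1}B\,\mathcal I^{-1}$. ∎

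### C.2 Proof of Proposition 2

Write $\mu_k=kT/K$, and let $\bar\mu$ be their mean. Shifting the centers by $t$ multiplies $w_{ik}$ by $\exp(tY_i-t\mu_k-t^2/2)$. Absorbing the column factors into $\omega$ in (1) gives

$$\mathscr L_n(t)=\mathscr L_n(0)-t(\bar Y-\bar\mu)+t^2/2.$$

The entropic estimator thus equals $\bar Y-\bar\mu$ with probability tending to one. Hence $V_1=1$, and $V_4\to1+T^2/12$ as $K\to\infty$.

Let $J=\mathbb E\operatorname{Var}(s(Y)\mid Z)$ for a single observation and its label. Then $J\le\mathcal I$, $V_2=J/\mathcal I^2$ and $V_3=1/\mathcal I$. It suffices to prove that $\mathcal I\le C_1/T$ and $J\ge c_1/T$ for universal positive constants.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. As $K\to\infty$, the mixture density tends to $(\Phi(y)-\Phi(y-T))/T$. The score converges locally uniformly to

$$s_T(y)=-\frac{\phi(y)-\phi(y-T)}{\Phi(y)-\Phi(y-T)}$$

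and is bounded by $|y|+T$. By dominated convergence, it is enough to prove the two bounds for this limit.

For $T\ge2$ and $y\le T/2$, we have $\phi(y-T)\le\phi(y)$. Log-concavity of $\Phi$ also gives

$$\frac{\Phi(y-T)}{\Phi(y)}\le\frac{\Phi(-T/2)}{\Phi(T/2)}\le\frac12.$$

By symmetry about $T/2$,

$$\mathcal I\le\frac4T\int\frac{\phi(y)^2}{\Phi(y)}\,dy,$$

and the integral is finite.

Finally, let $\xi,\xi'$ be independent standard normal variables. Then

$$TJ\ge\frac12\int_0^1\mathbb E\big(s_T(x+\xi)-s_T(x+\xi')\big)^2\,dx.$$

As $T\to\infty$, $s_T$ converges pointwise to the nonconstant function $-\phi/\Phi$. By Fatou's lemma, the right-hand side stays bounded away from zero. ∎
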